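# Context-Specific Independence for Operators, and the Limits of Local Reasoning in Knowledge Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Heyninck's algebraic conditional independence splits an operator into modules on which least, Kripke-Kleene and well-founded fixpoints can be computed separately. The modules have to be the same in all states. This paper determines how much survives when they may depend on the state, as in context-specific independence.

We consider monotonic operators on finitely many two- or three-valued atoms such that, in every state, every atom lies in a module of at most $w\ge2$ atoms. The value of an atom in the least fixpoint can then be computed from $\lfloor e\,(w-1)!\rfloor$ atoms, and from $2^{w-1}$ atoms if the modules are the branches of decision trees. Logic programs attain both bounds exactly, for least models and for Kripke-Kleene models.

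For the well-founded fixpoint of a symmetric approximator there is a sharp threshold. If $w\le2$, three applications of the stable operator reach it. For $w=3$, a normal logic program can require as many applications as it has atoms. For $w=4$, well-founded reasoning is P-complete.

## 1 Introduction

Independence assumptions are useful because they make reasoning local. Heyninck (2024) formulated this principle for operators on product lattices, and thereby for the logics covered by approximation fixpoint theory (AFT). Suppose that repeated conditional independencies break an operator into modules of at most $w$ atoms. By his results, the value of an atom in the least, Kripke-Kleene or well-founded fixpoint can be computed inside one module.

The hypothesis is demanding. If one atom influences another in just one state, every module containing the second atom must contain the first. Probabilistic reasoning answers the same difficulty with *context-specific independence* (Boutilier et al. 1996), which Heyninck names as his first direction for further research. We ask how far his results extend in that direction.

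We study two versions of the notion. In the stricter one, a decision tree finds a module for the current state. In the more liberal one, a small module merely has to exist in each state. All results concern finitely many atoms with two or three truth values. The contributions are:

(1) Exact worst-case bounds on the number of atoms needed to compute one value in the least fixpoint of a monotonic operator. The bounds on the number of iterations are exact or tight up to a polynomial in $w$. For $w\ge2$:

| Modules of at most $w$ atoms are | Atoms needed | Iterations needed |
|---|---|---|
| the same in all states (Heyninck 2024) | $w$ | $w$ |
| found by decision trees | $2^{w-1}$ | $2^{w-1}$ |
| chosen freely in each state | $\lfloor e\,(w-1)!\rfloor$ | $(w-O(1))!$ |

(2) A converse for monotonic two-valued operators. If least fixpoints remain local under all additions of facts, then the liberal notion applies to an equivalent operator.

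(3) A threshold for well-founded fixpoints of symmetric approximators. The number of iterations is bounded for $w\le2$ and unbounded for $w=3$, and reasoning is P-complete for $w=4$. The lower bounds hold for normal programs under the stricter notion.

(4) For fixed $w$, a linear-time algorithm for the well-founded fixpoint when the decision trees are given.

**Outline of the Paper:** Section 2 fixes the background. Section 3 defines context-specific independence and gives the upper bounds, which Section 4 carries over to AFT. The lower bounds are in Section 5. Sections 6 and 7 contain related work and conclusions. Proofs are in the appendix.

## 2 Background and Preliminaries

### 2.1 States and Operators

Let $\mathcal A$ be a finite nonempty set of atoms. A *two-valued state* is a subset of $\mathcal A$, also read as a map to $\{\mathsf F,\mathsf T\}$. These states are ordered by inclusion.

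Pairs of subsets are ordered by $(x,y)\le_i(x',y')$ iff $x\subseteq x'$ and $y'\subseteq y$. A *three-valued state* is a pair with $x\subseteq y$. It assigns $\mathsf T$ on $x$, $\mathsf U$ on $y\setminus x$, and $\mathsf F$ elsewhere.

An *operator* maps states to states of the same kind. We write $\bot$ for the least value ($\mathsf F$ and $\mathsf U$, respectively) and for the least state. A monotonic operator $O$ reaches its least fixpoint $\operatorname{lfp}(O)$ by iteration from $\bot$.

### 2.2 Approximation Fixpoint Theory and Logic Programming

Following Denecker, Marek and Truszczyński (2000), an *approximator* is a $\le_i$-monotonic map $\mathcal O=(\mathcal O_l,\mathcal O_u)$ on pairs that is symmetric: $\mathcal O_u(x,y)=\mathcal O_l(y,x)$. Its *stable operator* is
$$S(\mathcal O)(x,y)=(C(y),C(x)),\qquad C(y)=\operatorname{lfp}(\mathcal O_l(\cdot,y)).$$
The map $C$ is antitone. Both $\mathcal O$ and $S(\mathcal O)$ restrict to monotonic three-valued operators. Their least fixpoints are the *Kripke-Kleene* and the *well-founded* fixpoint, respectively. We write $z_t=(x_t,y_t)=S(\mathcal O)^t(\bot)$, with limit $z^*=(x^*,y^*)$.

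A *normal program* $\mathcal P$ is a finite set of rules $p\leftarrow p_1\wedge\dots\wedge p_k\wedge\mathrm{not}\ q_1\wedge\dots\wedge\mathrm{not}\ q_m$. It is *positive* if it contains no negation. For its approximator $\mathcal{IC}_{\mathcal P}$, the lower component at $(x,y)$ collects the heads of the rules with all $p_i\in x$ and all $q_j\notin y$. On three-valued states this is Kleene's evaluation of the disjunction of the bodies for each atom. On two-valued states it is the immediate consequence operator $IC_{\mathcal P}$.

### 2.3 Conditional Independence

Let $\mathcal A_1,\mathcal A_2,\mathcal A_3$ partition $\mathcal A$. Heyninck (2024) calls $\mathcal A_1$ and $\mathcal A_2$ independent given the *pivot* $\mathcal A_3$ if, for $j=1,2$, the output of $O$ on $\mathcal A_j\cup\mathcal A_3$ is a function of the input on that set.

A *conditional independence tree* (CIT) applies such splits recursively to the two sets $\mathcal A_j\cup\mathcal A_3$. For a two-valued operator, its *partition-size* is the largest $2^{|\mathcal A_j\cup\mathcal A_3|}$ at a leaf.

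In that paper, least and Kripke-Kleene fixpoints are shown to decompose along independencies (Propositions 3, 4 and 8). Stable operators inherit the independencies of an approximator, taken over all pairs (Proposition 6), and so well-founded fixpoints decompose too (Proposition 7).

## 3 Context-Specific Independence

We impose the defining condition one state at a time.

**Definition 1.** A set $M\subseteq\mathcal A$ is a *module of $O$ at the state $z$* if
$$z'_{|M}=z_{|M}\quad\text{implies}\quad O(z')_{|M}=O(z)_{|M}$$
for every state $z'$. The sets $\mathcal A_1$ and $\mathcal A_2$ are *independent given $\mathcal A_3$ at $z$* if $\mathcal A_1\cup\mathcal A_3$ and $\mathcal A_2\cup\mathcal A_3$ are modules at $z$.

Conditional independence is independence at every state. Independence at all states with prescribed values on part of the pivot is the analogue of the notion of Boutilier et al. (1996).

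**Definition 2.** Each of the following widths of $O$ is the least $w$ for which the stated condition holds for every atom $a$.

- *Uniform width* $w_u(O)$: some set of at most $w$ atoms contains $a$ and is a module at every state.
- *Adaptive width* $w_a(O)$: there is a decision tree that tests values of atoms, starts with $a$, and makes at most $w$ tests on each branch, such that the atoms tested on any state $z$ form a module at $z$.
- *Contextual width* $w_c(O)$: at every state, some module of at most $w$ atoms contains $a$.

For approximators and stable operators, widths refer to three-valued states.

**Fact 1.** *We have $w_c(O)\le w_a(O)\le w_u(O)$. For two-valued $O$, the least partition-size of a CIT is $2^{w_u(O)}$.*

**Example 1.** There are $n\ge3$ people at a round table. Infection persists, and two infected neighbours transmit it:
$$\mathtt{inf}_i\leftarrow\mathtt{inf}_i.\qquad \mathtt{inf}_i\leftarrow\mathtt{inf}_{i-1}\wedge\mathtt{inf}_{i+1}.\qquad(i \bmod n)$$
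Each atom depends on both neighbours, so $w_u(IC_{\mathcal P})=n$. Yet $w_a(IC_{\mathcal P})\le3$. Test $\mathtt{inf}_i$ and stop if it is true. Otherwise test $\mathtt{inf}_{i+1}$ and stop if it is false, since two healthy neighbours protect each other. Otherwise test $\mathtt{inf}_{i-1}$.

Whether $z$ is a fixpoint can still be checked separately on modules at $z$ that cover $\mathcal A$. Least fixpoints are harder, because the modules change as the iteration proceeds. We use two measures of locality.

**Definition 3.** Let $O$ be monotonic. For $D\subseteq\mathcal A$, the *marginal* $O_D$ resets all atoms outside $D$ to $\bot$ before and after applying $O$. The set $D$ *suffices for $a$* if $\operatorname{lfp}(O_D)(a)=\operatorname{lfp}(O)(a)$.

Let $\sigma(O)$ be the least $s$ such that every atom has a sufficient set of at most $s$ atoms. Let $\delta(O)$ be the least $t$ with $O^t(\bot)=\operatorname{lfp}(O)$.

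The iterates of $O_D$ lie below those of $O$ and converge within $|D|$ steps, so $\delta(O)\le\sigma(O)$. A set that is a module at every state suffices for its members. Hence $\sigma(O)\le w_u(O)$, and a chain of rules attains equality for both measures.

For the other widths, put
$$E(w)=\sum_{j=0}^{w-1}\frac{(w-1)!}{(w-1-j)!}.$$
The first values are $1,2,5,16,65$, and $E(w)=\lfloor e\,(w-1)!\rfloor$ for $w\ge2$.

**Theorem 1.** *Let $O$ be a monotonic two- or three-valued operator.*

1. *If $w_c(O)\le w$, then $\delta(O)\le\sigma(O)\le E(w)$.*
2. *If $w_a(O)\le w$, then $\delta(O)\le\sigma(O)\le2^{w-1}$.*

Could a still weaker hypothesis give locality? Up to equivalence it cannot, if locality is to persist when facts are added.

For monotonic two-valued $O$, let $\mathrm{cl}_O(X)$ be the least fixpoint of $x\mapsto O(x)\cup X$. Call two such operators *uniformly equivalent* if these maps coincide. Call $O$ *$m$-local* if each atom $a$ lies in a set $R$ of at most $m$ atoms such that the truth of $a\in\mathrm{cl}_O(X)$ depends only on $X\cap R$.

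**Theorem 2.** *Let $O$ be a monotonic two-valued operator.*

1. *If $w_c(O)\le w$, then $O$ is $w^{w-1}$-local.*
2. *If $O$ is $m$-local, then it is uniformly equivalent to a monotonic operator of contextual width at most $m$.*

The second statement fails for uniform width. In Example 1, the facts at both neighbours matter for $\mathtt{inf}_i$, so every uniformly equivalent operator has uniform width $n$.

## 4 Context-Specific Independence and AFT

Theorem 1 applies directly to the Kripke-Kleene fixpoint.

**Corollary 1.** *An approximator of contextual width at most $w$ reaches its Kripke-Kleene fixpoint within $E(w)$ iterations. If its adaptive width is at most $w$, then $2^{w-1}$ iterations suffice.*

For the well-founded fixpoint, we obtain a bound only for the smallest widths. Section 5.2 shows that this restriction is necessary.

**Theorem 3.** *If an approximator $\mathcal O$ has contextual width at most $2$, then $S(\mathcal O)^3(\bot)$ is its well-founded fixpoint.*

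Heyninck's Proposition 9 gives a running time linear in the number of atoms for a fixed parameter. A bound of this form remains available for every adaptive width.

**Theorem 4.** *Let decision trees witnessing $w_a(\mathcal O)\le w$ be given for an approximator $\mathcal O$, with each leaf labelled by the output of $\mathcal O$ on the tested atoms. Then the well-founded fixpoint can be computed in time $O(w\,3^w\,|\mathcal A|)$.*

## 5 Lower Bounds from Logic Programs

### 5.1 Least and Kripke-Kleene Models

Assign to each atom $v$ a body $B(v)\subseteq\mathcal A$, so that the relation $u\in B(v)$ is acyclic. Let $\mathcal P_B$ consist of the rules
$$v\leftarrow v.\qquad v\leftarrow\textstyle\bigwedge B(v).$$
Let $\mathcal P'_B$ contain, in addition, all rules $v\leftarrow\mathrm{not}\ v$. We treat the two-valued operator $IC_{\mathcal P_B}$ and the three-valued operator $\mathcal{IC}_{\mathcal P'_B}$ together.

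Given a state $z$, let $x$ be the set of atoms whose value is not $\bot$. A *walk* is a sequence $v_0,\dots,v_k$ of atoms outside $x$ with $v_{i+1}\in B(v_i)$ for $i<k$, and $B(v_k)\subseteq x$.

**Lemma 1.** *For either operator and any walk, $\{v_0,\dots,v_k\}\cup B(v_k)$ is a module at $z$.*

The task is therefore to combine long derivations with short walks that end in small bodies.

**Theorem 5.** *For each item below there are bodies $B$ such that it holds both for $O=IC_{\mathcal P_B}$ and for $O=\mathcal{IC}_{\mathcal P'_B}$.*

1. *For any $w\ge1$: $w_a(O)\le w$ and $\delta(O)=\sigma(O)=2^{w-1}$.*
2. *For any $w\ge1$: $w_c(O)\le w$ and $\sigma(O)=E(w)$.*
3. *For any sufficiently large $w$: $w_c(O)\le w$ and $\delta(O)\ge(w-33)!$.*

In the first construction, walks are found by binary search. The second is a tree whose branching decreases by one at each level. The third forces a similar tree to be traversed one atom at a time, and adds sparse shortcuts to keep all walks short.

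**Remark 1.** The lower bounds on $\sigma$ do not depend on the use of marginals. Each program has one atom whose value changes if any single rule $v\leftarrow\bigwedge B(v)$ is deleted. The sets of Lemma 1 remain modules after the deletion. So every deterministic procedure for operators of these widths must inspect the definition of every atom of this program.

### 5.2 Well-Founded Models

**Example 2.** Take the rule $q_1\leftarrow q_1$ and, for $2\le i\le n$, the rules
$$q_i\leftarrow q_i.\qquad q_i\leftarrow\mathrm{not}\ q_i\wedge\mathrm{not}\ p_i.\qquad p_i\leftarrow\mathrm{not}\ q_i.\qquad p_i\leftarrow\mathrm{not}\ q_{i-1}.$$
If $q_i$ is not false, its next value does not depend on $p_i$. If $q_i$ is false, the next value of $p_i$ does not depend on $q_{i-1}$. So in every state, every link from $q_{i-1}$ through $p_i$ to $q_i$ is cut.

The well-founded construction nevertheless passes through all of them. While $q_i$ is undefined, the falsity of $q_{i-1}$ makes $p_i$ true. To find that $q_i$ is unfounded, the construction then consults a state in which $q_i$ is false. It uses the two halves of a link in different contexts.

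**Theorem 6.**

1. *For the program of Example 2, $w_a(\mathcal{IC}_{\mathcal P})\le3$. Its stable operator has contextual width $|\mathcal A|=2n-1$ and needs $2n-1$ iterations to reach the well-founded model.*
2. *Deciding whether an atom is false in the well-founded model is P-complete under logspace reductions for normal programs with $w_a(\mathcal{IC}_{\mathcal P})\le4$, even if the decision trees are given.*
3. *For the ultimate approximator of normal programs (Denecker, Marek and Truszczyński 2004), the corresponding problem is P-hard at adaptive width at most $5$.*

Thus Heyninck's Propositions 6 and 7 do not extend to either notion, even if the modules may grow by an arbitrary function of $w$. By Theorem 3, the width in the first item cannot be lowered.

## 6 Related Work

The closest work is Heyninck (2024), which builds on the algebraic splitting theory of Vennekens, Gilis and Denecker (2006). Both use one decomposition for all states. Eiben et al. (2023) likewise use small sets of ancestors in a fixed dependency graph to decide convergence of synchronous dynamical systems. Local fixpoint solvers, such as those of Liu and Smolka (1998) and Bacci et al. (2026), try to explore only the equations relevant to a query. We know of no earlier bounds on locality in terms of state-dependent modules.

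Context-specific independence and its representation by decision trees come from Boutilier et al. (1996). The distinction between our contextual and adaptive widths is modelled on that between certificates and decision trees (Buhrman and de Wolf 2002). The additional requirement here is that a module certifies the next values of *all its own atoms*.

In Boolean networks, state-dependent influence is usually described by the discrete Jacobian (Shih and Dong 2005; Richard 2015), which records the effect of changing one atom. That notion is too weak for Theorem 1. Take facts $b_1,c_1$, and give both $b_i$ and $c_i$ the update $b_i\vee c_i\vee(b_{i-1}\wedge c_{i-1})$ for $2\le i\le n$. Pair $i$ reacts to a single change in pair $i-1$ only if pair $i$ is entirely false and pair $i-1$ is not. So in every Jacobian each atom has at most four ancestors, itself included, although $\delta=n$.

Several ingredients of the proofs are standard.

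- Counting small hitting sets by branching, as in Theorem 2, appears in Erdős and Lovász (1975).
- The bodies in Theorem 5(1) are the prefix decompositions of Fenwick (1994).
- Theorem 5(3) is related in spirit to sparse graphs with long paths but only short induced paths (Esperet, Lemoine and Maffray 2017).
- Theorem 4 compiles unfounded sets into clauses, as loop formulas do (Lin and Zhao 2004).

## 7 Conclusion

Over two- and three-valued atoms, least and Kripke-Kleene fixpoints stay local when modules depend on the state. The exact price is $2^{w-1}$ atoms for adaptive width $w$ and $E(w)$ atoms for contextual width $w$. Well-founded fixpoints lose locality at width three.

Two gaps remain. The worst-case number of iterations for contextual width $w$ is determined only up to a polynomial in $w$, and we do not know whether well-founded reasoning is already P-hard at width three. We have not addressed the complexity of finding the modules.

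## Appendix A: Proofs for Section 3

### Proof of Fact 1

The inequalities follow from the definitions. Call a set *uniform* if it is a module at every state. By induction down a CIT, all its sets $\mathcal A_j\cup\mathcal A_3$ are uniform, and those at the leaves cover $\mathcal A$. So the partition-size is at least $2^{w_u(O)}$.

Conversely, let uniform sets $M_1,\dots,M_r$ of size at most $w_u(O)$ cover $\mathcal A$. The union $R=M_2\cup\dots\cup M_r$ is uniform. Split $\mathcal A$ as $\langle M_1\setminus R,\,R\setminus M_1,\,M_1\cap R\rangle$, make $\langle\emptyset,\emptyset,M_1\rangle$ a leaf, and continue with $R$. ∎

### Proof of Theorem 1

First let $O$ be two-valued. The empty set suffices for atoms outside $\operatorname{lfp}(O)$, so fix $a\in\operatorname{lfp}(O)$.

*An iteration directed at $a$.* Put $X_1=\emptyset$. While $a\notin X_t$, choose a module $M_t\ni a$ at $X_t$ with $|M_t|\le w$, and put
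$$X_{t+1}=X_t\cup(O(X_t)\cap M_t).$$
Every step adds an atom. Otherwise $Y=X_t\cup(\mathcal A\setminus M_t)$, which agrees with $X_t$ on $M_t$, would satisfy $O(Y)\subseteq Y$. This gives $\operatorname{lfp}(O)\subseteq Y$, although $a\notin Y$.

So $a$ is added at some final step $L$. For $b\in X_{L+1}$, let $\tau(b)$ be the step that adds $b$. Put
$$N_t=M_t\cap X_t,\qquad Z_t=M_t\setminus X_t,\qquad D=\{a\}\cup\bigcup_{t\le L}N_t.$$
Both $N_t$ and $\mathcal A\setminus Z_t$ agree with $X_t$ on $M_t$. This has two consequences for $b\in X_{L+1}$:

(i) $b\in O(N_{\tau(b)})$.

(ii) If $b\in Z_t$ and $\tau(b)>t$, then $Z_t\cap N_{\tau(b)}\ne\emptyset$.

For (ii), note that $b\notin O(X_t)$, so $b\notin O(\mathcal A\setminus Z_t)$. By (i) and monotonicity, $N_{\tau(b)}\not\subseteq\mathcal A\setminus Z_t$.

By (i) and induction on $\tau(b)$, every $b\in D$ belongs to $\operatorname{lfp}(O_D)$. So $D$ suffices for $a$, and it remains to bound $|D|$.

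*Contextual width.* Form a directed graph on the steps, with an edge from $t$ to $\tau(b)$ for each $b\in N_t$. Let $d(t)$ be the distance from $L$ to $t$.

Fix $t$ and put $b_0=a\in Z_t$. While $\tau(b_i)>t$, use (ii) to choose $b_{i+1}\in Z_t\cap N_{\tau(b_i)}$. Then $t\le\tau(b_{i+1})<\tau(b_i)$. The steps $\tau(b_i)$ therefore form a path from $L$ to $t$, and the $b_i$ are distinct members of $Z_t$. Hence $d(t)+1\le|Z_t|$, and
$$|N_t|\le w-1-d(t).$$
Let $n_j$ count the steps at distance $j$. Then $n_0=1$ and $n_{j+1}\le(w-1-j)n_j$, so $n_j\le(w-1)!/(w-1-j)!$. Consequently
$$|D|\le1+\sum_{j=0}^{w-1}(w-1-j)\,n_j\le E(w).$$

*Adaptive width.* Let $M_t$ be the set tested on $X_t$ by the tree for $a$. Since $a\notin X_t$, all tests after the first lie in the same binary subtree. That subtree makes at most $w-1$ tests per branch, so it has at most $2^{w-1}-1$ test nodes. Thus $|D|\le2^{w-1}$.

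*Three-valued operators.* Let $\ell=\operatorname{lfp}(O)$. Let $\ell_X$ equal $\ell$ on $X$ and $\mathsf U$ elsewhere, and define the monotonic two-valued operator
$$\hat O(X)=\{b:O(\ell_X)(b)\ne\mathsf U\}.$$
A module of $O$ at $\ell_X$ is a module of $\hat O$ at $X$. Decision trees carry over by answering a test of $b$ with $\ell_X(b)$. So neither width increases.

Since $O(\ell_X)\le_i\ell$, we have $O_D(\ell_X)=\ell_{\hat O_D(X)}$ for all $D$ and $X$. Hence $\operatorname{lfp}(O_D)=\ell_{\operatorname{lfp}(\hat O_D)}$, which gives $\sigma(O)\le\sigma(\hat O)$. ∎

### Proof of Theorem 2

Call $Y$ *unfounded* if $O(\mathcal A\setminus Y)\cap Y=\emptyset$. Let $\mathcal Y_a$ consist of the sets that are minimal among the unfounded sets containing $a$. Since $\mathrm{cl}_O(X)$ is the least set $x\supseteq X$ with $O(x)\subseteq x$,
$$a\notin\mathrm{cl}_O(X)\iff X\cap Y=\emptyset\text{ for some }Y\in\mathcal Y_a.$$

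(1) Let $Y\in\mathcal Y_a$, and let $M\ni a$ be a module at $\mathcal A\setminus Y$ with $|M|\le w$. Then $M\cap Y$ is unfounded, so $|Y|\le w$ by minimality.

Build a search tree with root $\{a\}$. At a node $V$ that is not unfounded and has fewer than $w$ atoms, choose $b\in V\cap O(\mathcal A\setminus V)$ and a module $M\ni b$ at $\mathcal A\setminus V$ with $|M|\le w$. The children are the sets $V\cup\{c\}$ for $c\in M\setminus V$.

If $V\subsetneq Y\in\mathcal Y_a$, then $V$ is such a node. Moreover $M$ meets $Y\setminus V$, because $b\notin O(\mathcal A\setminus Y)$. So some child is contained in $Y$, and every $Y\in\mathcal Y_a$ occurs in the tree.

The tree has at most $\sum_{j<w}(w-1)^j\le w^{w-1}$ nodes, and each introduces one atom. The set of these atoms is the required $R$.

(2) The operator $\mathrm{cl}_O$ is monotonic and uniformly equivalent to $O$. Fix a state $X$ and an atom $a$ with its set $R$.

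If $a\in\mathrm{cl}_O(X)$, take $M=\{a\}\cup(X\cap R)$. The closure of every state that agrees with $X$ on $M$ contains $M$, so $M$ is a module.

Otherwise take $Y\in\mathcal Y_a$ disjoint from $X$. The closure of every state disjoint from $Y$ is disjoint from $Y$, so $Y$ is a module. By minimality, adding any $b\in Y$ to $\mathcal A\setminus Y$ puts $a$ into the closure. Hence $Y\subseteq R$. ∎

## Appendix B: Proofs for Section 4

**Lemma 2.** *Let $M$ be a module of an approximator $\mathcal O$ at a three-valued state $z$. Let $X$ and $Y$ be the sets of atoms of $M$ that are true and false in $z$, respectively.*

1. *If $a\in M$, $\mathcal O(z)(a)=\mathsf T$, $X\subseteq x_t$ and $Y\cap y_t=\emptyset$, then $a\in x_{t+1}$.*
2. *If $\mathcal O(z)$ is false on $Y$ and $X\subseteq x_t$, then $Y\cap y_{t+1}=\emptyset$.*

*Proof.* The state $(X,\mathcal A\setminus Y)$ agrees with $z$ on $M$. In the first case,
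$$a\in\mathcal O_l(X,\mathcal A\setminus Y)\subseteq\mathcal O_l(x_{t+1},y_t)=x_{t+1}.$$
In the second case,
$$\mathcal O_u(x_t,\mathcal A\setminus Y)\subseteq\mathcal O_u(X,\mathcal A\setminus Y)\subseteq\mathcal A\setminus Y,$$
so $y_{t+1}=\operatorname{lfp}(\mathcal O_u(x_t,\cdot))\subseteq\mathcal A\setminus Y$. ∎

### Proof of Theorem 3

For $t\ge1$ we have $x_t=\mathcal O_l(x_t,y_{t-1})$ and $y_t=\mathcal O_u(x_{t-1},y_t)$. By monotonicity, $x_t\subseteq\mathcal O_l(x_t,y_t)$, and $\mathcal O_u(x,y_t)\subseteq y_t$ whenever $x\supseteq x_t$. Both inclusions are trivial for $t=0$.

Iterating $\mathcal O_l(\cdot,y_t)$ from $x_t$ therefore gives an increasing sequence ending in $x_{t+1}$. Insert the corresponding states $(x,y_t)$ between $z_t$ and $z_{t+1}$. This yields a $\le_i$-chain of three-valued states. An atom that is false in a state $z$ of the chain is false in $\mathcal O(z)$. For $b\in x^*$, let $z^b$ be the last state of the chain in which $b$ is undefined. Then $\mathcal O(z^b)(b)=\mathsf T$.

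We show that every $a\in x^*$ lies in $x_2$. Take a module $M\ni a$ at $z^a$ with $|M|\le2$. If $z^a$ is undefined on all of $M$, Lemma 2(1) gives $a\in x_1$. Otherwise $M=\{a,b\}$ with $z^a(b)\ne\mathsf U$. By Lemma 2(1), it is enough to show that $z_1(b)=z^a(b)$ or $a\in x_1$.

If $z^a(b)=\mathsf F$, Lemma 2(2) with $X=\emptyset$ and $Y=\{b\}$ gives $z_1(b)=\mathsf F$.

If $z^a(b)=\mathsf T$, take a module $M'\ni a$ at $\bot$ with $|M'|\le2$.

- Suppose $b\notin M'$. The state with $b$ true and all other atoms undefined agrees with $\bot$ on $M'$ and with $z^a$ on $M$. So $\mathcal O(\bot)(a)=\mathsf T$, and $a\in x_1$.
- Suppose $M'=\{a,b\}$. The state $z^b$ precedes $z^a$, so it agrees with $\bot$ on $M'$. So $\mathcal O(\bot)(b)=\mathsf T$, and $b\in x_1$.

Thus $x_2=x^*$, and $y_3=C(x^*)=y^*$. ∎

### Proof of Theorem 4

We build a positive program over new atoms $a^+,a^-$ for $a\in\mathcal A$. Consider a leaf of the tree for $a$, and let $X$ and $Y$ be the atoms found true and false on its branch.

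- If the output on $a$ is $\mathsf T$, add $a^+\leftarrow\bigwedge_{b\in X}b^+\wedge\bigwedge_{b\in Y}b^-$.
- If $a\in Y$ and the output is $\mathsf F$ on all of $Y$, add $a^-\leftarrow\bigwedge_{b\in X}b^+$.

The program has size $O(w3^w|\mathcal A|)$, and its least model can be computed in linear time (Dowling and Gallier 1984). Let $x$ contain the atoms $a$ for which $a^+$ is derived, and $y$ those for which $a^-$ is not. Induction on derivations, using Lemma 2 with $z_t=z^*$, gives $(x,y)\le_i z^*$. In particular, $(x,y)$ is a three-valued state.

The rules of the first kind, at the leaves reached by $(x,y)$, give $\mathcal O_l(x,y)\subseteq x$. So $C(y)\subseteq x$.

Next, $x\subseteq y^*=C(x^*)\subseteq C(x)$. Hence $(x,C(x))$ is a three-valued state, and $\mathcal O$ keeps its false atoms false. The rules of the second kind, at the leaves reached by this state, give $y\subseteq C(x)$.

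Together these say $S(\mathcal O)(x,y)\le_i(x,y)$. Hence $z^*\le_i(x,y)$, and the two are equal. ∎

## Appendix C: Proofs for Section 5

### Proof of Lemma 1

Consider any state that agrees with $z$ on the given set. Atoms of $B(v_k)$ have a value other than $\bot$, so both operators make them true. For $i<k$, both $v_i$ and its body atom $v_{i+1}$ have value $\bot$, so $v_i$ keeps that value. Finally, all atoms in the rules for $v_k$ belong to the set. ∎

### Proof of Theorem 5

When either operator is iterated from $\bot$, an atom becomes true one step after its whole body is true, and has value $\bot$ until then. The same holds for a marginal $O_D$ and the atoms in $D$. So a set suffices for $a$ exactly if it contains $a$ and every atom reachable from $a$ through bodies.

**(1)** The atoms are $1,\dots,2^{w-1}$. Call an interval *dyadic* if it arises from $(0,2^{w-1}]$ by repeated halving, down to length one. Let $B(v)$ consist of the nonzero left endpoints of the dyadic intervals containing $v$. These are smaller than $v$, and include $v-1$ if $v>1$. Hence $\delta=\sigma=2^{w-1}$.

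The tree for $a$ tests $a$ and stops if $a\in x$, in which case $\{a\}$ is a module. Otherwise it sets $v=a$ and $(l,r]=(0,2^{w-1}]$. While $r-l>1$, it takes the midpoint $c$ and proceeds as follows.

- If $v\le c$, set $r=c$.
- Otherwise test $c$. If $c\in x$, set $l=c$. If not, set $v=r=c$.

This makes at most $w$ tests in total. Always $v\in(l,r]$, so a tested midpoint belongs to the body of the current $v$. At the end, the intervals visited are exactly the dyadic intervals containing the final $v$. So the tested atoms in $x$ are exactly $B(v)$, and the other tested atoms form a walk from $a$ to $v$. Lemma 1 applies.

**(2)** Take a rooted tree in which a node of depth $j$ has $w-1-j$ children, and let $B(v)$ be the set of children of $v$. There are $E(w)$ nodes, and all are needed for the root.

An atom in $x$ is a module by itself. From any other atom, move to a child outside $x$ for as long as possible. If the walk ends at depth $j$, Lemma 1 gives a module of at most $(j+1)+(w-1-j)=w$ atoms.

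**(3)** Put $n=w-17$. Write $\nu(m)$ for the exponent of $2$ in $m$.

*The tree.* Take an ordered tree with all leaves at depth $n$. A node of depth $j$ has *height* $h=n+1-j$. For $h\ge2$ it has
$$d_h=h+1-2\nu(h(h-1))$$
children. For integers $h\ge2$ we have $2\nu(h(h-1))\le2\log_2h\le3h/4+1$, so $d_h\ge h/4$. It follows that
$$h/d_h\le1+8\nu(h(h-1))/h.$$
With $H=\sum_{m\le n+1}1/m$, we have $\sum_{m\le n+1}\nu(m)/m\le\sum_{i\ge1}2^{-i}H=H$. So for large $n$, the number of leaves is
$$\prod_{h=2}^{n+1}d_h\ \ge\ (n+1)!\,e^{-16H}\ \ge\ \frac{(n+1)!}{(e(n+1))^{16}}\ \ge\ (n-16)!=(w-33)!.$$

*Landmarks.* For $i\ge0$, call $4\cdot2^i$ and $6\cdot2^i$ *landmarks* of *period* $2^i$. Write $\pi(k)$ for the period of $k$. We use two properties.

(L1) If $k'<k$ are landmarks, then $\pi(k')$ divides $\pi(k)$.

(L2) If $j\ge0$ and $k$ is the least landmark with $k\ge j$, then $k+2\pi(k)\le2j+6$.

For (L2), note that $k+2\pi(k)$ is $6$ if $k=4$, and is twice the preceding landmark otherwise.

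*The bodies.* Each node $s$ has two atoms, $\mathit{in}_s$ and $\mathit{out}_s$.

- The *ordinary* body atoms of $\mathit{in}_s$ are the $\mathit{in}$-atom of its parent and the $\mathit{out}$-atoms of its earlier siblings. The root has none.
- The *ordinary* body atoms of $\mathit{out}_s$ are $\mathit{in}_s$ and the $\mathit{out}$-atoms of the children of $s$.
- Both bodies also contain the *shortcuts* $\mathit{in}_r$, where $r$ ranges over the proper ancestors of $s$ whose depth is a landmark with period dividing the height of $s$.

A node of height $h$ has at most $2\nu(h)+2$ shortcuts. By the choice of $d_h$ and $d_{h+1}$, both of its bodies have at most $h+4$ atoms.

List the atoms in the order in which depth-first search enters and leaves the nodes. Each body consists of earlier atoms and contains the immediately preceding atom, if there is one. So each iteration derives exactly one atom, and $\delta\ge(w-33)!$.

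*The walk.* Fix a state. Atoms in $x$ are modules by themselves. From an atom outside $x$, walk as follows. If some shortcut of the current atom is outside $x$, *jump* to the one of least depth. Otherwise move to the earliest ordinary body atom outside $x$. If there is none, stop.

We show that a walk ending at depth $l$ has at most $l+12$ atoms. Lemma 1 then gives a module of size at most
$$(l+12)+(n+1-l)+4=w.$$

Call a maximal segment without jumps a *run*. When an ordinary step enters $\mathit{out}_s$, all ordinary body atoms of $\mathit{in}_s$ are in $x$. A subsequent step to $\mathit{in}_s$ therefore ends the run. So a run consists of the following parts, any of which may be absent:

1. an initial $\mathit{out}$-atom;
2. an ascent through $\mathit{in}$-atoms, one per depth;
3. a descent through $\mathit{out}$-atoms, one per depth;
4. a final $\mathit{in}$-atom.

If its first, least and last depths are $j_0$, $j$ and $l$, the number of its atoms is at most
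$$(j_0-j+1)+(l-j+1)+2=j_0-2j+l+4.\tag{$*$}$$

*Case 1: the walk has no jump.* Let $k$ be the least landmark with $k\ge j$. Suppose that $j_0\ge k+\pi(k)$. Then the ascent contains an atom $\mathit{in}_r\notin x$ at depth $k$. Before that, it visits $\pi(k)$ consecutive depths, one of which has height divisible by $\pi(k)$. There $\mathit{in}_r$ is a shortcut and forces a jump, a contradiction. So $j_0<k+\pi(k)$, and $(*)$ and (L2) bound the number of atoms by $l+10$.

*Case 2: the first jump goes to $\mathit{in}_r$, at depth $k$.* An ordinary step can enter the set of proper descendants of $r$ only from $\mathit{out}_r$. It does not do so, because $\mathit{in}_r\notin x$. The first run ends at a proper descendant of $r$, so it lies entirely among them.

Only the last atom of this run can have height divisible by $\pi(k)$, as any such atom jumps. So the run visits at most $\pi(k)$ depths and has at most $2\pi(k)+2$ atoms.

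By (L1) and the choice of the jump, $\mathit{in}_{r'}\in x$ for every proper ancestor $r'$ of $r$ at a landmark depth. The ascent of the second run therefore stops before the preceding landmark, if there is one. So if $j$ is the least depth of this run, then $k$ is the least landmark with $k\ge j$.

There is no further jump. Indeed, a proper ancestor of a node of the second run is either a proper ancestor of $r$, or a node through which the descent has passed, whose $\mathit{in}$-atom is then in $x$. By $(*)$ and (L2), the walk has at most
$$(2\pi(k)+2)+(k-2j+l+4)\le l+12$$
atoms. ∎

### Proof of Theorem 6

Take a monotone circuit of AND and OR gates, each with at most $d\ge1$ inputs. An AND gate without inputs is the constant $1$, and an OR gate without inputs is the constant $0$.

Use an atom $q_g$ for each gate $g$, and an atom $p_{g,h}$ for each input $h$ of $g$. The program $\mathcal P$ has the rules
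$$q_g\leftarrow q_g.\qquad p_{g,h}\leftarrow\mathrm{not}\ q_g.\qquad p_{g,h}\leftarrow\mathrm{not}\ q_h.$$
In addition:

- an AND gate $g$ has a rule $q_g\leftarrow\mathrm{not}\ q_g\wedge\mathrm{not}\ p_{g,h}$ for each input $h$;
- an OR gate $g$ has the single rule $q_g\leftarrow\mathrm{not}\ q_g\wedge\bigwedge_h\mathrm{not}\ p_{g,h}$.

Example 2 is the case of a constant $1$ followed by $n-1$ unary AND gates.

*The adaptive width is at most $d+2$.* Let $Q_g$ consist of $q_g$ and all $p_{g,h}$. Call $g$ *active* in a state if $q_g$ is false.

If $g$ is inactive, then $q_g$ keeps its value, whatever the other values are. If $g$ is active, then every $p$-atom with $g$ as either index becomes true, whatever the other values are. In particular, $Q_g$ is then a module.

The tree for $q_g$ tests $q_g$, and tests the rest of $Q_g$ if $g$ is active. The tree for $p_{g,h}$ tests $p_{g,h}$ and $q_h$. If $h$ is active, it tests the rest of $Q_h$. Otherwise it tests $q_g$, and then the rest of $Q_g$ if $g$ is active. So it ends with one of
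$$\{p_{g,h}\}\cup Q_h,\qquad\{p_{g,h},q_h,q_g\},\qquad\{q_h\}\cup Q_g.$$
In each case this is a module at the given state, with at most $d+2$ atoms.

*The well-founded model evaluates the circuit.* For $X\subseteq\mathcal A$, the rules give:

- $p_{g,h}\in C(X)$ iff $q_g\notin X$ or $q_h\notin X$;
- $q_g\in C(X)$ iff $q_g\notin X$ and $g$ returns $0$ when each input $h$ is given the truth value of $p_{g,h}\in X$.

No $q_g$ belongs to $x_{t+1}=C(y_t)$. This would require $q_g\notin y_t$, whereas $x_{t+1}\subseteq y_t$.

Let $H_t=\{g:q_g\notin y_t\}$. Let $K(H)$ be the set of gates that return $1$ when exactly their inputs in $H$ are set to $1$. If $g\notin H_t$, then $p_{g,h}\in x_{t+1}$ iff $h\in H_t$, and so $g\in H_{t+2}$ iff $g\in K(H_t)$. Since the sets $H_t$ increase from $H_0=\emptyset$,
$$H_{t+2}=H_t\cup K(H_t),\qquad\text{hence}\qquad H_{2t}=K^t(\emptyset).$$
Thus $q_g$ is false in the well-founded model iff $g$ evaluates to $1$.

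**(1)** Here $d=1$. The atom $q_n$ is false in $z^*$ but not in $z_{2n-2}$. So $2n-1$ iterations are needed, and $|\mathcal A|=2n-1$ always suffice.

For $i\ge2$, the stable operator at $\bot$ leaves $q_i$ and $p_i$ undefined. Changing only $p_i$ to true makes its output on $q_i$ false. Changing only $q_{i-1}$ to false makes its output on $p_i$ true. So a module of the stable operator at $\bot$ that contains $q_n$ contains all atoms.

**(2)** Take $d=2$. The value problem for these circuits is P-complete (Goldschlager 1977), and the program and its trees can be written in logarithmic space. Iterating the stable operator gives membership in P.

**(3)** Add an atom $u$, the rule $u\leftarrow\mathrm{not}\ u$, and all rules $p_{g,h}\leftarrow u$. In the rules for $q_g$, replace $\mathrm{not}\ q_g$ by $u$.

Then $u\in y_t\setminus x_t$ for all $t$. So $x_{t+1}$ contains no $q$-atom, and contains $p_{g,h}$ iff $g\in H_t$ or $h\in H_t$. The condition for $q_g\in y_{t+2}$ is as before. Hence the recurrence for $H_t$ is unchanged.

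Now call $g$ active if the value of $u$ exceeds that of $q_g$ in the order $\mathsf F<\mathsf U<\mathsf T$. If $g$ is inactive, $q_g$ keeps its value. If $g$ is active, then $u$ is true or $q_g$ is false, so every $p$-atom with index $g$ becomes true. The same trees therefore work once they also test $u$, directly after the root. The adaptive width is at most $5$.

At a three-valued state $(x,y)$, the ultimate approximator makes an atom true if it lies in $IC_{\mathcal P}(x')$ for every $x'$ with $x\subseteq x'\subseteq y$, and false if it does so for none. In the modified program, no atom occurs both positively and negatively in the bodies for one head. So the ultimate approximator agrees with $\mathcal{IC}_{\mathcal P}$ on three-valued states. A symmetric approximator and its restriction to these states have the same well-founded fixpoint (Denecker, Marek and Truszczyński 2004), which completes the reduction. ∎
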